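# A short proof that rectangle segmentation of binary matrices has no integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalinowski proved that the problem of writing a binary matrix as a sum of as few rectangle matrices as possible has the same optimal value as its linear relaxation, and that the dual program has an optimal solution with entries in $\{0,\pm1\}$. We give a short proof. One application of Kőnig's theorem to the grid points yields both the decomposition and the dual solution.

MSC: 90C27, 90C46

## 1 Introduction

Motivated by radiation therapy planning, Engel [2] studied decompositions of nonnegative integer matrices into rectangle matrices. He showed that the linear relaxation need not have an integral optimum, and asked about the case of binary input. Kalinowski [5] proved that in this case there is no integrality gap, by constructing an optimal dual solution with entries in $\{0,\pm1\}$. His argument, the only earlier one we know, starts from the formula for the minimum partition of a rectilinear polygon into rectangles [4, 7, 8] (see also the survey [3]). It establishes feasibility by induction, and compares the objective value with that formula in two further inductions, each with several geometric cases.

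The proof in the present note consists of two direct counts and Kőnig's theorem. It uses neither induction nor the polygon formula, and it makes no distinction between types of vertices or between polygons with and without holes. We place as many non-attacking rooks as possible on the corners of the cells. The rooks give a dual solution, and a minimum cover by lines gives a decomposition of the same value.

Several ingredients come from earlier work. The use of bipartite matching for this problem goes back to [4, 7, 8]. The translation between rooks and matchings is classical; for rooks on the cells of a polyomino see [1]. Our dual solution is a variant of the one in [5], from which we take the idea of directing lines towards matched crossings and giving each cell the value 1 minus a count of its corners. What we add is the matching problem on all grid points and the two counts.

The proof is complete at the end of Section 3. Section 4 translates the result into the language of [5]: it recovers the polygon formula and the optimality of the particular dual solution defined there.

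## 2 Notation and the three problems

Let $A$ be a binary matrix. We view its 1-entries as a set $P$ of unit squares of the plane grid, called *cells*. A *rectangle* is a set $R\subseteq P$ formed by $a\geqslant1$ consecutive rows and $b\geqslant 1$ consecutive columns of cells, and $S_R$ is its indicator matrix. For $y:P\to\mathbb R$ we write $y(R)=\sum_{s\in R}y(s)$. The problems are the following.

**RSP.** Partition $P$ into as few rectangles as possible.

**RSP-Relax.** Minimize $\sum_R x_R$ subject to $\sum_R x_RS_R=A$ and $x\geqslant0$.

**RSP-Dual.** Maximize $y(P)$ subject to $y(R)\leqslant1$ for every rectangle $R$.

A partition is a feasible solution of **RSP-Relax**, and feasible $x$ and $y$ satisfy $y(P)=\sum_Rx_R\,y(R)\leqslant\sum_Rx_R$. Hence

$$\operatorname{opt}(\textbf{RSP-Dual})\leqslant\operatorname{opt}(\textbf{RSP-Relax})\leqslant\operatorname{opt}(\textbf{RSP}).\tag{1}$$

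Let $X$ be the set of all corners of cells. Its elements are called *points*. An *inner edge* is a unit segment that is a side of two cells. A *horizontal line* is a connected component of the graph on $X$ formed by the horizontal inner edges, and *vertical lines* are defined in the same way. A line may consist of a single point. Thus every point lies on exactly one horizontal line and exactly one vertical line.

A *placement* is a set $W\subseteq X$ with at most one point on each line. Its elements are called *rooks*. Let $\nu$ be the maximum size of a placement. We need one classical result.

**Theorem 1** (Kőnig [6])**.** *In a bipartite graph, the maximum size of a matching equals the minimum number of vertices meeting all edges.*

Take the lines as vertices, and regard each point as an edge joining its two lines. The matchings of this bipartite graph are the placements. So **$X$ can be covered by $\nu$ lines**.

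## 3 The two solutions

### 3.1 A dual solution from a placement

Fix a placement $W$. Put a token on every point $v\in X\setminus W$, and push it diagonally into one of the four unit squares around $v$, as follows:

- to the left if the horizontal line of $v$ has a rook to the left of $v$, and to the right otherwise;
- upwards if the vertical line of $v$ has a rook above $v$, and downwards otherwise.

Tokens that land outside $P$ are ignored. Define

$$y_W(s)=1-(\text{number of tokens in }s)\qquad(s\in P).$$

For example, let $P$ be a cross of five cells. Put rooks on the eight outer corners and on two opposite corners of the central cell. Both remaining tokens land in the central cell, so $y_W$ is $-1$ there and $1$ on the four arms.

**Lemma 1.** *The function $y_W$ is feasible for **RSP-Dual**, takes values in $\{0,\pm1\}$, and satisfies $y_W(P)\geqslant|P|-|X|+|W|$.*

*Proof.* The inequality holds because there are $|X|-|W|$ tokens.

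Suppose that the right end of a horizontal side of a cell $s$ pushes its token into $s$. Then its line has a rook further left. The left end of the side either is this rook or also pushes to the left, so it sends no token into $s$. Thus each of the two horizontal sides of $s$ supplies at most one token, and $y_W(s)\in\{0,\pm1\}$.

Now let $R$ be an $a\times b$ rectangle. We have to find $ab-1$ tokens in $R$. The grid divides $R$ by $a+b-2$ segments, each running from one side of $R$ to the opposite side. Each segment consists of inner edges, so it is part of a line. On each segment, *mark* the point nearest to the rook of that line. If the line has no rook, mark the right or lower end of the segment. Every other point of the segment has a token, and the component of its push along the segment is directed towards the marked point.

Let $v$ be an unmarked point of $R$ other than its four corners. Then $v$ lies on a segment, so it has a token. If $v$ is in the interior of $R$, this token certainly lands in $R$. If $v$ is on a side of $R$, then it is an end of a segment perpendicular to that side. Its token is pushed towards the marked point of this segment, and again lands in $R$. Therefore $R$ receives at least

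$$(a+1)(b+1)-4-(a+b-2)=ab-1$$

tokens, that is, $y_W(R)\leqslant1$. $\square$

### 3.2 A partition from a cover

**Lemma 2.** *If $X$ is covered by $p$ vertical and $r$ horizontal lines, then $P$ has a partition into at most $|P|-|X|+p+r$ rectangles.*

*Proof.* Let $U$ be the set of points on the $p$ vertical lines, and let $K=X\setminus U$. These lines contain $|U|-p$ inner edges. Glue the two cells at each of these edges. This partitions $P$ into $|P|-|U|+p$ *bars*, that is, rectangles of height one.

Call two points $u,v\in K$ a *pair* if they lie on the same horizontal line with no point of $K$ between them. Since $K$ is covered by the $r$ horizontal lines, there are at least $|K|-r$ pairs.

For a pair $u,v$, the unit squares directly above the segment $uv$ are cells, because $uv$ consists of inner edges. They form exactly one bar: they have been glued at every point strictly between $u$ and $v$, as these points are in $U$, and no glued edge ends at $u$ or $v$. Likewise, the squares directly below $uv$ form exactly one bar. Glue these two bars together, and do so for every pair.

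Each such step joins the entire bottom of one bar to the entire top of another. So the resulting pieces are rectangles, and each step lowers the number of pieces by one. At most

$$(|P|-|U|+p)-(|K|-r)=|P|-|X|+p+r$$

pieces remain. $\square$

### 3.3 The main theorem

Apply Lemma 1 to a placement of $\nu$ rooks, and Lemma 2 to a cover by $\nu$ lines. This gives

$$\operatorname{opt}(\textbf{RSP})\leqslant|P|-|X|+\nu\leqslant y_W(P)\leqslant\operatorname{opt}(\textbf{RSP-Dual}).$$

By (1), equality holds throughout, and we have proved the following.

**Theorem 2.** *For every binary matrix, the problems **RSP**, **RSP-Relax** and **RSP-Dual** all have the optimal value $|P|-|X|+\nu$. For every maximum placement $W$, the function $y_W:P\to\{0,\pm1\}$ is an optimal solution of **RSP-Dual**.*

**Corollary 1** (Kalinowski [5])**.** *For a binary matrix, **RSP-Relax** has an integral optimal solution.*

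## 4 The connection with chords

We now identify the value and the dual solution of [5] by choosing a particular placement. Nothing in this section is needed for Theorem 2.

### 4.1 The optimal value

Call a line *proper* if it has more than one point. There are four types of points:

- an *interior* point belongs to four cells, and both its lines pass through it;
- a *concave* point belongs to three cells, and is an end of two proper lines;
- a *flat* point belongs to exactly two cells, which share a side, and it is an end of its only proper line;
- every other point is *convex*, and lies on no proper line.

Let $n_4,n_3,n_2,n_1$ be the respective numbers of points. In $n_1$, a point where two cells touch only diagonally is counted twice.

A *chord* is a proper line with two concave ends. Let $Q$ be a largest set of pairwise disjoint chords, and let $\alpha=|Q|$. By Theorem 1, the intersection graph of the chords has a matching $M$ that matches every chord outside $Q$ to a chord in $Q$. Fix any such $M$, and let $W$ consist of

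1. the common point of each two chords matched in $M$;
2. one flat end of each proper line that is not a chord;
3. all convex points.

This is a placement. Moreover, $X$ is covered by the proper lines outside $Q$ together with one line for each convex point. This cover has $|W|$ lines, so $|W|=\nu$.

**Proposition 1.** *The optimal value in Theorem 2 equals $(n_1+3n_3)/4-\alpha$.*

*Proof.* Counting ends shows that there are $n_2/2+n_3$ proper lines. Hence

$$|X|-\nu=(n_2+n_3+n_4)-(n_2/2+n_3-\alpha)=n_2/2+n_4+\alpha.$$

Counting corners of cells gives $4|P|=n_1+2n_2+3n_3+4n_4$, and the claim follows. $\square$

Suppose that the boundary of $P$ consists of disjoint simple closed curves, and that $P$ has $N=n_1+n_3$ vertices, $c$ components and $k$ holes. Summing the turning angles gives $n_1-n_3=4(c-k)$. The value then takes the familiar form $N/2-c+k-\alpha$ of [4, 7, 8].

### 4.2 Kalinowski's solution

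The construction in [5] can be described as follows. The lines with at least one concave end, which we call *cuts*, divide $P$ into *basic rectangles*. Each cut containing a rook of $W$ is oriented towards that rook. The remaining cuts are the unmatched chords. They are oriented to the right or downwards, and this orientation is continued along the boundary segment that follows the chord.

A corner of a basic rectangle $B$ is a *source* of $B$ if both sides of $B$ at this corner are oriented away from it. No side is oriented both ways, so the number $q(B)$ of sources is at most 2. The function $g$ has the value $1-q(B)$ on the upper left cell of each $B$, and is zero elsewhere.

**Proposition 2** ([5, Theorem 2])**.** *The function $g$ is an optimal solution of **RSP-Dual**.*

*Proof.* We first show that $y_W(B)=1-q(B)$ for every basic rectangle $B$, of size $a\times b$, say. Each of the $a+b-2$ segments dividing $B$ lies on a line that is not a cut, and such a line has a rook at one end. So the marked points in the proof of Lemma 1 are distinct points on the sides of $B$, and each of them either is a rook or pushes its token out of $B$. Thus exactly $ab-1$ tokens in $B$ come from points other than its corners.

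A corner carrying a rook has no token and is not a source. Any other corner is an interior or concave point lying on two cuts. The orientation leaves it in exactly one horizontal and one vertical direction, and these are the directions in which its token is pushed. So its token lands in $B$ precisely when it is a source of $B$. This proves $y_W(B)=1-q(B)=g(B)$. In particular $g(P)=y_W(P)$, which is the optimal value.

For feasibility we repeat the short argument of [5, Lemma 1]. Let $R$ be a rectangle. A cut entering the interior of $R$ crosses $R$ completely, so the basic rectangles sharing cells with $R$ form an array of rows and columns. Neighbours in this array share a full side, because cuts stop only at the boundary and both lines at a concave point are cuts. Those members whose upper left cell lies in $R$ form the subarray obtained by possibly omitting the first row, the first column, or both. Their union $R'$ is therefore empty or a rectangle, and $g(R)=y_W(R')\leqslant1$ by Lemma 1. $\square$
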